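\documentclass{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent{\bf Keywords:}\enspace#1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{A Short Proof of the Rademacher Complexity Bounds for Multi-view Laplacian SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Sun's two-sided bound on the empirical Rademacher complexity of multi-view Laplacian support vector machines (SVMs). The supremum in the complexity is evaluated by writing down its maximizer, and the expectation is estimated by flipping one sign at a time. Beyond matrix arithmetic, only the reproducing property and the triangle and Cauchy--Schwarz inequalities are used. In particular, the sharp Kahane--Khintchine inequality is not quoted: the case we need is proved in a few lines. The constants are unchanged, and the Gram matrices may be singular. We also derive the accompanying generalization bound, with smaller constants, from one application of McDiarmid's inequality.
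\keywords{graph Laplacian, Kahane--Khintchine inequality, multi-view learning, Rademacher complexity, support vector machine}
\end{abstract}

\section{Introduction}

Unlabeled examples help a learner by ruling out hypotheses before any label is seen~\cite{Chapelle}. One may discard functions that vary quickly between neighboring examples. When each example has two descriptions, or views, one may also discard pairs of functions whose predictions conflict~\cite{Blum}. Laplacian SVMs~\cite{Belkin} follow the first idea, while co-regularization~\cite{CoReg} and SVM-2K~\cite{Farquhar} follow the second.

The multi-view Laplacian SVM of Sun~\cite{Sun} uses both. The main result of that paper, its Theorem~4, measures the capacity of the class $\cG$ of predictors that remain:
\[
\frac{U}{\sqrt2\,l}\le \hat R_l(\cG)\le\frac Ul .
\]
Here $\hat R_l$ is the empirical Rademacher complexity on $l$ labeled examples and $U^2$ is an explicit trace. Theorem~3 of the same paper bounds the classification error in terms of $\hat R_l(\cG)$.

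The known proofs of such two-sided bounds have an algebraic part and a probabilistic part. For the algebraic part, Rosenberg and Bartlett~\cite{RB}, whose method is the one outlined in~\cite{Sun}, pass to expansion coefficients and invert a perturbed block matrix. Sindhwani and Rosenberg~\cite{SR} instead construct a reproducing kernel Hilbert space (RKHS) in which the class is a ball, and~\cite{RSBN} extends this to general quadratic penalties.

For the probabilistic part, these proofs rest on the Kahane--Khintchine inequality with the best constant $1/\sqrt2$, which is their deepest ingredient. The constant is due to Szarek~\cite{Szarek}. The two shortest routes to it that we know are as follows. Lata{\l}a and Oleszkiewicz~\cite{LO} treat all norms, using the Walsh expansion and a spectral gap for even functions on the discrete cube. Tang and Tkocz~\cite{TT} treat real sums $X$ through the inequality $\E|X|^3\le2\,\E|X|\,\E X^2$. They obtain it from Schur concavity, or from convexity and an integral identity of~\cite{BMNO}. A separate transfer argument then leads from real sums to vector sums.

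Our proof shortens both parts. In the algebraic part we exhibit the maximizing pair of functions and check one identity, so no reduction to finite dimensions, matrix inversion lemma or new RKHS is needed. In the probabilistic part we observe that the square of the supremum is a quadratic form in the signs, so its sum over all single sign flips can be computed exactly. Comparing this sum with the triangle inequality gives the third-moment inequality directly for vectors. The Walsh expansion, the calculus and the transfer argument all become unnecessary.

Section~\ref{secModel} recalls the function class and maximizes a linear form over it. Section~\ref{secTheory} proves both of Sun's bounds. The whole proof of the main one is contained in Sections~\ref{secOpt} and~\ref{secERC}. Section~\ref{secEx} works through two examples, and Section~\ref{secCon} concludes.

\section{Multi-view Laplacian SVMs (MvLapSVM)}
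\label{secModel}

\subsection{Manifold Regularization}

The inputs $x_1,\ldots,x_l$ are labeled, with $l\ge1$, and $x_{l+1},\ldots,x_{l+u}$ are unlabeled. View $v\in\{1,2\}$ has an RKHS $\cH_v$ with kernel $k_v$, whose Gram matrix on all $l+u$ inputs is $K_v$. For $f_v\in\cH_v$, let $\vf_v\in\R^{l+u}$ be its vector of values. Subscripts $l$ and $u$ select the labeled and unlabeled rows, as in $\vf_{vl}$ or $K_{vu}$, and a pair of such subscripts selects a block of a matrix.

Smoothness in view $v$ is measured by $\vf_{vu}^\top L_{vu}\vf_{vu}$, where $L_{vu}$ is the Laplacian of a weighted graph on the unlabeled inputs. We use only that $L_{vu}$ is symmetric positive semidefinite. Padding it with zeros gives the $(l+u)\times(l+u)$ matrix $\Lambda_v=\operatorname{diag}(0,L_{vu})$.

\subsection{Multi-view Regularization}

For a pair $f=(f_1,f_2)\in\cH_1\times\cH_2$, write
\[
\vf_+=\vf_{1l}+\vf_{2l}\in\R^l,\qquad \vf_-=\vf_{1u}-\vf_{2u}\in\R^u .
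\]
The disagreement between the views is measured by $\vf_-^\top\vf_-$.

\subsection{MvLapSVM}

Fix $\gamma_1>0$ and $\gamma_2,\gamma_3\ge0$. The norm, manifold and multi-view penalties together define an inner product on $\cH_1\times\cH_2$,
\begin{equation}
\label{eqB}
B(f,h)=\sum_{v=1}^2\bigl(\gamma_1\langle f_v,h_v\rangle+\gamma_2\vf_v^\top\Lambda_v\vh_v\bigr)+\gamma_3\vf_-^\top\vh_- .
\end{equation}
The classes studied in~\cite{Sun} are
\[
\cH=\{f:B(f,f)\le1\},\qquad \cG=\{\tfrac12(f_1+f_2):f\in\cH\}.
\]
They arise because MvLapSVM minimizes the average hinge loss of $f_1$ and $f_2$ plus a penalty that is at least $B(f,f)$. This objective equals $1$ at $f=0$, so its minimizer lies in $\cH$.

\subsection{Optimization over the Function Class}
\label{secOpt}

We first introduce the matrices that appear in the bound. Put
\[
T_v=\gamma_1I+\gamma_2\Lambda_vK_v,\qquad
A_v=K_vT_v=T_v^\top K_v=\gamma_1K_v+\gamma_2K_{vu}^\top L_{vu}K_{vu}.
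\]
The matrix $T_v$ is invertible. Indeed, $T_va=0$ gives $0=a^\top A_va\ge\gamma_1a^\top K_va$, so $K_va=0$ and $\gamma_1a=T_va=0$. The matrix
\[
P_v=K_vT_v^{-1}=(T_v^{-1})^\top A_vT_v^{-1}
\]
is symmetric positive semidefinite, because $A_v$ is. Define
\begin{equation}
\label{eqBlocks}
\cS=(P_1+P_2)_{ll},\qquad \Theta=(P_1+P_2)_{uu},\qquad \cJ=(P_1-P_2)_{ul}.
\end{equation}
Since $\Theta$ is positive semidefinite, we can form the symmetric matrix
\[
M=\cS-\gamma_3\cJ^\top(I+\gamma_3\Theta)^{-1}\cJ .
\]

\begin{remark}
\label{remSame}
The statement in~\cite{Sun} presupposes that $A_1$ and $A_2$ are invertible. This forces $\gamma_1>0$, since otherwise their rank is at most $u$. It also gives $P_v=K_vA_v^{-1}K_v$, so that (\ref{eqBlocks}) becomes the definition used there:
\begin{gather*}
\cS=\sum_{v=1}^2K_{vl}A_v^{-1}K_{vl}^\top,\qquad
\Theta=\sum_{v=1}^2K_{vu}A_v^{-1}K_{vu}^\top,\\
\cJ=K_{1u}A_1^{-1}K_{1l}^\top-K_{2u}A_2^{-1}K_{2l}^\top .
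\end{gather*}
\end{remark}

\begin{lemma}
\label{lemSup}
For every $s\in\R^l$,
\[
N(s):=\sup_{f\in\cH}|s^\top\vf_+|=\sqrt{s^\top Ms}.
\]
\end{lemma}

\begin{proof}
Let $t=\gamma_3(I+\gamma_3\Theta)^{-1}\cJ s$, and define a pair $h=(h_1,h_2)$ by
\[
b_1=\begin{pmatrix}s\\-t\end{pmatrix},\quad
b_2=\begin{pmatrix}s\\t\end{pmatrix},\quad
a_v=T_v^{-1}b_v,\quad
h_v=\sum_{j=1}^{l+u}(a_v)_j\,k_v(x_j,\cdot).
\]
Its values are $\vh_v=K_va_v=P_vb_v$, so by (\ref{eqBlocks}) and the choice of $t$,
\[
\vh_+=\cS s-\cJ^\top t=Ms,\qquad \gamma_3\vh_-=\gamma_3(\cJ s-\Theta t)=t .
\]
Take any $f\in\cH_1\times\cH_2$. The reproducing property gives $\langle f_v,h_v\rangle=\vf_v^\top a_v$, so the $v$th summand in (\ref{eqB}) equals $\vf_v^\top T_va_v=\vf_v^\top b_v$. Hence
\[
B(f,h)=\vf_1^\top b_1+\vf_2^\top b_2+\vf_-^\top t=s^\top\vf_+ .
\]
By the Cauchy--Schwarz inequality, the maximum of $|B(f,h)|$ over $\cH$ is $\sqrt{B(h,h)}$, attained at a multiple of $h$. Finally, $B(h,h)=s^\top\vh_+=s^\top Ms$. \qed
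\end{proof}

\section{Theoretical Analysis}
\label{secTheory}

We now prove the generalization bound and then the complexity bound. Neither proof depends on the other.

\subsection{Background Theory}

\begin{definition}[Empirical Rademacher complexity, \cite{BM}]
With $\sigma$ uniformly distributed on $\{\pm1\}^l$,
\[
\hat R_l(\cG)=\E_\sigma\sup_{g\in\cG}\Bigl|\frac2l\sum_{i=1}^l\sigma_ig(x_i)\Bigr| .
\]
\end{definition}

The following inequality is the only result we quote. It is used in Section~\ref{secGen} alone.

\begin{lemma}[McDiarmid, \cite{McD}]
\label{lemMcD}
Let $\Phi$ be a measurable function of $l$ independent random variables. Suppose that changing any one argument changes $\Phi$ by at most $c$. Then for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Phi\le\E\Phi+c\sqrt{l\ln(1/\delta)/2}.
\]
\end{lemma}

\subsection{The Generalization Error of MvLapSVM}
\label{secGen}

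As in~\cite{Sun}, the class $\cG$ is fixed before the labeled sample is drawn, and we adopt the usual convention that the suprema below are measurable. The next theorem implies Theorem~3 of~\cite{Sun}, where the last two terms are the larger quantities $2\hat R_l(\cG)$ and $3\sqrt{\ln(2/\delta)/(2l)}$.

The ingredients of its proof are known. Identity (\ref{eqPair}) underlies the usual proof of the contraction principle~\cite{LT,MZ}, and concentrating the deviation and the complexity together is a device found in~\cite{BBL}. We arrange them so that one identity supplies both the contraction and the bounded differences.

\begin{theorem}
\label{thmGen}
Let $z_i=(x_i,y_i)$, $1\le i\le l$, be independent with distribution $\mathcal D$, where $y_i\in\{\pm1\}$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $f\in\cH$ the predictor $g=\frac12(f_1+f_2)$ satisfies
\[
P_{\mathcal D}\bigl(y\ne\operatorname{sgn}g(x)\bigr)\le
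\frac1{2l}\sum_{i=1}^l(\xi_1^i+\xi_2^i)+\hat R_l(\cG)+2\sqrt{\frac{\ln(1/\delta)}{2l}},
\]
where $\xi_v^i=(1-y_if_v(x_i))_+$.
\end{theorem}

\begin{proof}
Let $\phi_g(x,y)=\min\{1,(1-yg(x))_+\}\in[0,1]$, and consider two functions of the sample,
\[
D=\sup_{g\in\cG}\sum_{i=1}^l\bigl(\E_{\mathcal D}\phi_g-\phi_g(z_i)\bigr),\qquad
r=\E_\sigma\sup_{g\in\cG}\sum_{i=1}^l\sigma_i\phi_g(z_i).
\]
The error of $g$ is at most $\E_{\mathcal D}\phi_g$, and $\phi_g(z_i)\le\frac12(\xi_1^i+\xi_2^i)$ by convexity of the hinge loss. It therefore suffices to bound $D/l$ by the last two terms of the claim.

Let $(z_i')$ be an independent copy of the sample. Exchanging $z_i$ with $z_i'$ preserves the joint distribution, so
\[
\E D\le\E\sup_g\sum_i\bigl(\phi_g(z_i')-\phi_g(z_i)\bigr)
=\E\sup_g\sum_i\sigma_i\bigl(\phi_g(z_i')-\phi_g(z_i)\bigr)\le2\,\E r .
\]

For bounded $a,b:\cG\to\R$ we have
\begin{equation}
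\label{eqPair}
\E_{\sigma_i}\sup_g\,[a(g)+\sigma_ib(g)]
=\tfrac12\sup_{g,g'}\,\bigl[a(g)+a(g')+|b(g)-b(g')|\bigr].
\end{equation}
Without the absolute value this is the definition of the left side, and the absolute value may be inserted because $g$ and $g'$ can be exchanged. Apply (\ref{eqPair}) to $r$, with $b(g)=\phi_g(z_i)$ and with $a(g)$ the sum of the other terms. It has two consequences.

First, $|b(g)-b(g')|\le|g(x_i)-g'(x_i)|$. So replacing $\phi_g(z_i)$ by $g(x_i)$, for one $i$ after another, never decreases the expectation. This gives $2r\le l\hat R_l(\cG)$.

Second, $|b(g)-b(g')|\le1$. So (\ref{eqPair}) lies between $\sup a$ and $\sup a+\frac12$, and these numbers do not involve $z_i$. Changing $z_i$ thus changes $2r$ by at most $1$, and it clearly changes $D$ by at most $1$.

Lemma~\ref{lemMcD} with $\Phi=D-2r$ and $c=2$ now gives, with probability at least $1-\delta$,
\[
D\le2r+2\sqrt{l\ln(1/\delta)/2}\le l\hat R_l(\cG)+2\sqrt{l\ln(1/\delta)/2}.
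\]
Dividing by $l$ completes the proof. \qed
\end{proof}

\subsection{The Empirical Rademacher Complexity $\hat R_l(\cG)$}
\label{secERC}

We come to the main result. By Remark~\ref{remSame}, it contains Theorem~4 of~\cite{Sun}.

\begin{theorem}
\label{thmMain}
Let $\cS$, $\Theta$ and $\cJ$ be given by (\ref{eqBlocks}). Then
\[
\frac{U}{\sqrt2\,l}\le\hat R_l(\cG)\le\frac Ul,
\]
where $U\ge0$ and $U^2=\tr(\cS)-\gamma_3\tr\bigl(\cJ^\top(I+\gamma_3\Theta)^{-1}\cJ\bigr)$.
\end{theorem}

\begin{proof}
Let $X=N(\sigma)$, so that $\hat R_l(\cG)=\E X/l$. By Lemma~\ref{lemSup}, $X^2=\sigma^\top M\sigma$, and hence $\E X^2=\tr M=U^2$. The upper bound follows from $(\E X)^2\le\E X^2$.

For the lower bound, let $\sigma^{(i)}$ be $\sigma$ with its $i$th sign flipped, and put $X_i=N(\sigma^{(i)})$. By its definition $N$ is a seminorm, and $\sum_i\sigma^{(i)}=(l-2)\sigma$, so
\begin{equation}
\label{eqOne}
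\sum_{i=1}^lX_i\ge(l-2)X .
\end{equation}
Expanding the quadratic form gives $X_i^2=X^2-4\sigma_i(M\sigma)_i+4M_{ii}$, so
\begin{equation}
\label{eqTwo}
\sum_{i=1}^lX_i^2=(l-4)X^2+4U^2 .
\end{equation}
The $i$th flip preserves the distribution of $\sigma$ and exchanges $X$ with $X_i$. Therefore $\E[X^2X_i]=\E[XX_i^2]$. Multiplying (\ref{eqOne}) by $X^2$ and (\ref{eqTwo}) by $X$, we get
\[
(l-2)\,\E X^3\le\sum_i\E[X^2X_i]=\sum_i\E[XX_i^2]=(l-4)\,\E X^3+4U^2\,\E X ,
\]
that is, $\E X^3\le2U^2\,\E X$. By the Cauchy--Schwarz inequality,
\[
U^4=(\E X^2)^2\le\E X\cdot\E X^3\le2U^2(\E X)^2 .
\]
Hence $\E X\ge U/\sqrt2$, the case $U=0$ being trivial. \qed
\end{proof}

\section{Examples}
\label{secEx}

Two cases that can be computed by hand show that neither constant in Theorem~\ref{thmMain} can be improved.

\subsection{One Labeled Example}

If $l=1$, then $N(\sigma)=U$ for both values of the sign. The upper bound is an equality.

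\subsection{A Repeated Labeled Example}

Take two one-dimensional views with linear kernels, so that $f_v(x)=w_vx^v$ for $x=(x^1,x^2)$. Let $\gamma_1=1$, $l=2$ and $u=1$, with $x_1=x_2=(1,1)$ and $x_3=(1,-1)$. The Laplacians vanish, and $\cH$ is the ellipse
\[
w_1^2+w_2^2+\gamma_3(w_1+w_2)^2\le1 .
\]
The largest value of $|w_1+w_2|$ on it is $m=\sqrt{2/(1+2\gamma_3)}$. Directly from the definition, $\hat R_2(\cG)=\frac m2\,\E|\sigma_1+\sigma_2|=m/2$.

On the other hand, $\tr\cS=4$, $\Theta=2$ and $\cJ=(2,2)$, which gives
\[
U^2=4-\frac{8\gamma_3}{1+2\gamma_3}=2m^2 .
\]
So the lower bound $U/(2\sqrt2)=m/2$ is an equality.

The Gram matrices in this example are singular, so $A_v^{-1}$ does not exist and the form (\ref{eqBlocks}) is needed. The same happens whenever a linear kernel has fewer features than there are training inputs, as in the web page experiment of~\cite{Sun}, where one view has 87 features for 531 inputs.

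\section{Conclusion}
\label{secCon}

We have proved the complexity bounds for MvLapSVM from an explicit maximizer and two relations for sign flips. The proof keeps the original constants and does not require invertible Gram matrices. The generalization bound followed from a single use of McDiarmid's inequality.

Several pieces of the main proof come from earlier work. The matrix $P_v$ is the Gram matrix of the deformed kernel of~\cite{Cloud}. Treating the penalty as an inner product is the idea of~\cite{SR,RSBN}, and the pair $h$ in Lemma~\ref{lemSup} is the one element of their construction that the bound needs. Inequality (\ref{eqOne}) is the convexity step of Lata{\l}a and Oleszkiewicz~\cite{LO}. For real sums, the third-moment inequality and the closing Cauchy--Schwarz step appear in Tang and Tkocz~\cite[Lemma~1 and Section~5.2]{TT}. The step we have not seen elsewhere is the pairing of (\ref{eqOne}) with (\ref{eqTwo}) through $\E[X^2X_i]=\E[XX_i^2]$. It replaces the spectral argument of~\cite{LO}, and it gives the inequality of~\cite{TT} in every dimension at once.

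Two extensions deserve comment.
\begin{itemize}
\item {\bf More views:} The proof of Theorem~\ref{thmMain} uses only that $N$ is a seminorm whose square is a quadratic form. For more views or other quadratic penalties, only the matrix $M$ has to be recomputed.
\item {\bf Non-quadratic penalties:} Identity (\ref{eqTwo}) is then lost, although $\E X^2\le2(\E X)^2$ still holds by~\cite{LO}. We do not know whether our argument can be adapted to that generality.
\end{itemize}

\end{document}
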